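# Worse Denoisers, Better Samples: Weak-to-Strong Extrapolation Improves the Scaling Law of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolating away from a weak denoiser improves diffusion samples, whether it is done in the sampler (autoguidance) or in the regression target (SWIFT). The existing guarantee for SWIFT concerns denoising error, and its gain vanishes when training converges. We prove that extrapolation improves the generated distribution at convergence, and that it improves the **exponent** with which the Fréchet distance decays in model size. One explicit coefficient cancels the leading error of every smooth sample statistic simultaneously, without lowering the denoising loss. The results hold for population training on any non-uniform data distribution on a $d$-dimensional torus.

For random-feature denoisers with excess loss of order $N^{-\gamma}$ and a stochastic sampler, the Fréchet distance falls from order $N^{-2\gamma}$ to $O(N^{-2\gamma-2/d})$. With a deterministic $K$-step Euler sampler and independent features at each step, it falls by a factor of order at least $K^2$. For piecewise-constant denoisers the exponent doubles: a SWIFT model with $N$ parameters matches a baseline with order $N^2$ parameters, although its excess loss is one third larger than that of the baseline of its own size. Finally, we show that the cancellation persists under feature learning whenever the loss obeys a differentiable scaling law and the learned features transfer.

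## 1 Introduction

A weak diffusion model can improve a strong one. Autoguidance extrapolates the strong prediction away from the weak prediction during sampling (Karras et al., 2024). SWIFT extrapolates the training label instead, and reports large FID gains with a single network at inference (He et al., 2026).

The natural explanation is that extrapolation yields a more accurate denoiser. He et al. prove this for kernel gradient flow stopped at a finite time. They point out that their theorem does not imply a gain in FID, and that it gives no gain when the trained model is an orthogonal projection. Yet their default guide is a narrower network, and their gains survive long training. Moreover, Backour et al. (2026) find that guidance at practical strengths *increases* denoising error. This leaves the central question open:

> *Can extrapolation provably improve the samples of a fully trained model, whose denoising loss can only get worse, and is the gain more than a constant factor in model size?*

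We answer both parts affirmatively. The error of a converged model consists of a large oscillating part and a much smaller systematic part. The loss measures the first. Smooth statistics of the samples respond to the second, which has the same shape at every model size. A smaller model therefore supplies the direction needed to cancel it.

Our **contributions** are:

- **A better scaling exponent for sample quality.** For random features and piecewise polynomials, we compute the leading error of every smooth statistic and prove that extrapolation removes it with a polynomial gain (Theorems 1 and 3). Theorem 2 treats deterministic Euler sampling.
- **An extension to learned features.** The systematic error is the derivative of the scaling law with respect to the target. This gives a sufficient condition for cancellation that does not depend on the architecture (Theorem 4).
- **An explicit coefficient.** The optimal strength is determined by the ratio of the two excess losses, and is the same for all smooth statistics (Section 5).

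## 2 Weak-to-Strong Extrapolation at Convergence

### 2.1 Preliminaries

**Assumption 1 (Population data and converged training).** The law $p_{\rm data}$ is any non-uniform probability measure on $\mathbb T=\mathbb R^d/\mathbb Z^d$. The noise variance $t$ ranges over $I=[t_0,t_1]$, with $0<t_0<t_1<\infty$, and
$$x_t=x_0+\varepsilon \bmod 1,\qquad x_0\sim p_{\rm data},\quad \varepsilon\sim\mathcal N(0,tI_d),$$
with $\varepsilon$ independent of $x_0$. Every model minimizes its population loss. Sampling starts from the law of $x_{t_1}$.

The data may be singular or multimodal. The density $p_t$ of $x_t$ is smooth and positive on $I\times\mathbb T$. It is never constant, so the score $s_t=\nabla\log p_t$ is nonzero.

**Training.** A network $f$ regresses the label $-\varepsilon/t$, whose conditional mean is $s$. The associated denoiser is $x+tf_t(x)$. This change of variables is affine, so it commutes with extrapolation. Define
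$$\langle f,g\rangle_t=\int f\cdot g\;p_t\,dx,\qquad \langle f,g\rangle=\int_I\langle f_t,g_t\rangle_t\,dt,$$
and let $\mathcal H$ be the Hilbert space of the second inner product. The *excess loss* of $f$ is $\|f-s\|^2$. If the model class is a closed subspace $V$, training on a label with conditional mean $y$ returns the projection $P_Vy$. We write $Q_V=\mathrm{Id}-P_V$.

**Inference.** For a stochasticity level $\eta\ge0$, put $b=(1+\eta)/2$. The sampler is
$$dY_\tau=b\,f_{t_1-\tau}(Y_\tau)\,d\tau+\sqrt\eta\,dW_\tau,\qquad Y_0\sim p_{t_1}.\tag{1}$$
The usual reverse SDE has $\eta=1$, and the probability-flow ODE has $\eta=0$. Let $q_t$ be the law of $Y_{t_1-t}$. If $f=s$, then $q_t=p_t$.

**Evaluation.** The error of a smooth statistic $\varphi$ is
$$\mathcal E(\varphi)=\int\varphi\,(q_{t_0}-p_{t_0})\,dx.$$
Fix a smooth feature map $\Phi:\mathbb T\to\mathbb R^J$ with nonsingular covariance under $p_{t_0}$. As in FID (Heusel et al., 2017), let
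$$\mathrm{FD}=|\mu_q-\mu_p|^2+\operatorname{tr}\big(\Sigma_q+\Sigma_p-2(\Sigma_p^{1/2}\Sigma_q\Sigma_p^{1/2})^{1/2}\big),$$
where $\mu$ and $\Sigma$ are the mean and covariance of $\Phi$ under $q_{t_0}$ or $p_{t_0}$.

### 2.2 Extrapolating from a Frozen Weak Guide

The guide $f_{\rm weak}$ is a smaller model trained on the ordinary label. We study
$$f_\alpha=P_V\big(s+\alpha(s-f_{\rm weak})\big),\qquad f_{\alpha,\beta}=(1+\beta)f_\alpha-\beta f_{\rm weak}.\tag{2}$$
The baseline is $f_{0,0}$, SWIFT is $f_{\alpha,0}$, and autoguidance is $f_{0,\beta}$. For a fixed $V$,
$$\|f_\alpha-s\|^2=\|f_0-s\|^2+\alpha^2\|P_V(s-f_{\rm weak})\|^2.\tag{3}$$
Thus SWIFT cannot lower the loss in this setting.

## 3 From Denoising Error to Sample Error

### 3.1 Explanations of Guidance

Karras et al. (2024) and Adaloglou et al. (2024) attribute guidance to errors shared by the two models. In Theorem 1 the two errors are asymptotically *orthogonal*. Only a vanishing fraction of each is shared, and that fraction determines the Fréchet distance.

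Backour et al. (2026) model the errors as unbiased and interpret guidance as restoring posterior variance. Our mechanism is the cancellation of a bias, and it operates even without time discretization.

The theorem of He et al. (2026) concerns regression error. So do the improved weak-to-strong exponents of Wu et al. (2026), which compare a student with its teacher. We know of no earlier proof that extrapolation from a smaller model improves the model-size exponent of the Fréchet distance.

### 3.2 Comparison with Sampling Bounds and Classical Extrapolation

Girsanov bounds control total variation to first order in the score error $e$ (Chen et al., 2023). Khelifa et al. (2026) replace $e$ by its gradient component. Adjoint arguments treat individual statistics (Mimikos-Stamatopoulos et al., 2024), and Giapitzakis et al. (2026) obtain a first-order term plus a remainder $O(\|e\|^2)$. The effect studied here is itself of order $\|e\|^2$, so it requires a smaller remainder. Lemma A.1 provides one.

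Several ingredients are classical:

- Cancelling a leading error is Richardson extrapolation (Talay and Tubaro, 1990; Bach, 2021). Adding residuals to labels is related to twicing, whose small bias for smooth functionals was studied by Newey et al. (2004).
- The identity $\langle g,Qs\rangle=\langle Qg,Qs\rangle$ underlies Aubin–Nitsche duality.
- A random projection acts like an implicit ridge penalty (Jacot et al., 2020; Dereziński et al., 2020). We prove the version we need.
- We also use a homogenization corrector (Bensoussan et al., 1978) and the argument of Griffiths (1964) for differentiating a limit.

## 4 Why Extrapolation Improves Samples

**Sensitivity of a statistic.** Let $u$ solve
$$\partial_tu=\tfrac\eta2\Delta u+b\,s_t\cdot\nabla u,\qquad u_{t_0}=\varphi,\tag{4}$$
and put $g_\varphi=b\nabla u$. This field is smooth and does not depend on the model.

For the baseline, we will show that $\mathcal E(\varphi)$ is close to $-\langle Q_Vg_\varphi,Q_Vs\rangle$. This product of two residuals scales like the excess loss. If the guide's excess loss is $R$ times larger, its systematic error is therefore also $R$ times larger. Extrapolation multiplies the baseline's leading error by
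$$m=(1+\beta)(1-\alpha/\alpha^\star)-\beta R,\tag{5}$$
with $\alpha^\star$ specified below. The baseline has $m=1$. SWIFT with $\alpha=\alpha^\star$ has $m=0$, as does autoguidance with $\beta=1/(R-1)$.

In each theorem, $B$ is a linear functional of $\varphi$ and $c_\Phi\ge0$ is a constant. Both are deterministic and independent of $\alpha$ and $\beta$. We have $c_\Phi>0$ whenever $B(\Phi_i)\ne0$ for some $i$. In Theorems 1–3 this is the generic case: Lemma A.2 shows that $B\not\equiv0$ for every $t_1$ outside a set with no accumulation point.

### 4.1 Random Features with a Narrower Guide

We use the Gaussian random-feature model of scaling laws (Maloney et al., 2022), a finite-width counterpart of kernel training. Fix an integer $\nu>d/2$ and put
$$\Lambda=(1-\Delta)^\nu,\qquad\gamma=2\nu/d>1.$$
The features $\xi_1,\dots,\xi_N$ are independent centered Gaussian fields with Matérn covariance $\Lambda^{-1}$. Each coordinate of $f_t$ lies in their span, with a separate readout at each noise level. The guide has its own $M=\lfloor\rho N\rfloor$ independent features, where $0<\rho<1$.

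**Theorem 1 (A better exponent from a narrower guide).** *Let $d\ge3$ and $\eta>0$, and set $R=\rho^{-\gamma}$ and $\alpha^\star=1/R$. Under Assumption 1, the baseline's excess loss is $(C+o_P(1))N^{-\gamma}$ with $C>0$. For fixed $\alpha,\beta$ and every smooth $\varphi$,*
$$\mathcal E(\varphi)=-m\,B(\varphi)N^{-\gamma}+O_P(N^{-\gamma-1/d}).$$
*Consequently,*
$$\mathrm{FD}=(c_\Phi m^2+o_P(1))N^{-2\gamma},\qquad\text{and}\qquad \mathrm{FD}=O_P(N^{-2\gamma-2/d})\ \text{ if } m=0.$$
*Autoguidance multiplies the excess loss by $(1+\beta)^2+\beta^2R+o_P(1)$.*

When $c_\Phi>0$, no constant-factor increase in the baseline's width matches the extrapolated model. The proof is in Appendix A.3.

**Deterministic sampling.** The ImageNet experiments of He et al. use 50 Euler steps. To model this, put $\ell=(t_1-t_0)/K$ and $t(k)=t_1-k\ell$, and iterate
$$x\mapsto x+\tfrac\ell2f_{t(k)}(x),\qquad k=0,\dots,K-1.$$
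To isolate model error, we measure $\mathcal E$ and $\mathrm{FD}$ against the output of the same sampler run with the exact score.

**Theorem 2 (Deterministic Euler sampling).** *Take the model of Theorem 1 with $\nu\ge d+2$, and draw the features independently at each of the $K$ noise levels. Let $B$ be the functional for $\eta=0$. There are $C,K_0$ such that, for each fixed $K\ge K_0$, with probability tending to one as $N\to\infty$,*
$$|N^\gamma\mathcal E(\varphi)+mB(\varphi)|\le C/K.$$
*If $m=0$ and $B(\Phi_i)\neq0$ for some $i$, then in the same sense $\mathrm{FD}\le CK^{-2}\,\mathrm{FD}_{\rm base}$.*

The proof is in Appendix A.4.

### 4.2 Piecewise Polynomials with a Coarser Guide

The next model shows that the relative gain in the exponent need not shrink with dimension. Divide $\mathbb T$ into cubes of side $h$, and let $f_t$ be a polynomial of degree less than $r$ on each cube. There are $N\asymp h^{-d}$ parameters per noise level. The guide uses the nested grid of side $ah$, where $a\ge2$ and $1/(ah)$ are integers.

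**Theorem 3 (A polynomial saving in every dimension).** *Let $d,r\ge1$ and $\eta>0$, and set $R=a^{2r}$ and $\alpha^\star=1/(R-1)$. Under Assumption 1, for fixed $\alpha,\beta$ and every smooth $\varphi$,*
$$\mathcal E(\varphi)=-m\,B(\varphi)h^{2r}+O(h^{2r+2}).$$
*Hence $\mathrm{FD}=(c_\Phi m^2+o(1))h^{4r}$, and $\mathrm{FD}=O(h^{4r+4})$ if $m=0$. SWIFT with $\alpha=\alpha^\star$ multiplies the excess loss by $1+\alpha^\star+o(1)$.*

When $c_\Phi>0$, the baseline needs at least order $N^{1+1/r}$ parameters to match a SWIFT model with $N$. For $r=1$ and $a=2$, the coefficient $\alpha^\star=1/3$ takes the Fréchet distance from order $N^{-4/d}$ to $O(N^{-8/d})$. The proof is in Appendix A.5.

### 4.3 Learned Features

A network of size $N$ with a linear last layer defines a family $\mathcal V_N$ of closed subspaces of $\mathcal H$, one for each setting of its hidden weights. Put
$$\mathcal L_N(y)=\inf_{V\in\mathcal V_N}\|Q_Vy\|^2,\qquad L_N=\mathcal L_N(s).$$
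Training on $y$ selects a minimizing $V$ and returns $P_Vy$. The baseline, the guide and the SWIFT model may all learn different features.

**Assumption 2 (Scaling law and feature transfer).** The minimizers used exist, the trained predictors are uniformly bounded, and $0<L_N\to0$. For each statistic $\varphi$ considered:

- **(a)** $\mathcal L_N(s+\epsilon g_\varphi)/L_N\to C_\varphi(\epsilon)$ for small $|\epsilon|$, and $C_\varphi$ is differentiable at $0$.
- **(b)** If $V_N\in\mathcal V_N$ and $\|Q_{V_N}s\|^2\le2L_N$, then $\|Q_{V_N}g_\varphi\|^2=O(L_N)$, and $Q_{V_N}\psi\to0$ for each $\psi\in\mathcal H$.

Part (a) holds if nearby targets obey power laws with a common exponent and a differentiable prefactor. Part (b) says that good denoising features also fit $g_\varphi$ by a linear probe. Neither part assumes any alignment between the errors of different models.

**Theorem 4 (Scaling laws imply cancellation).** *Let $\eta>0$ and $B(\varphi)=\frac12C_\varphi'(0)$. Under Assumptions 1 and 2, the baseline has $\mathcal E(\varphi)=-B(\varphi)L_N+o(L_N)$. For a guide of size $M=M(N)\to\infty$:*

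1. *If $L_M/L_N\to R\in(1,\infty)$, autoguidance has*
$$\mathcal E(\varphi)=-(1+\beta-\beta R)B(\varphi)L_N+o(L_N).$$
2. *If $L_M/L_N\to\infty$ and $\theta$ is fixed, SWIFT with $\alpha=\theta L_N/L_M$ has excess loss $(1+o(1))L_N$ and*
$$\mathcal E(\varphi)=-(1-\theta)B(\varphi)L_N+o(L_N).$$

*If the assumption covers all $\Phi_i$ and $\Phi_i\Phi_j$, then $\beta=1/(R-1)$ in the first case, or $\theta=1$ in the second, reduces $\mathrm{FD}$ from $(c_\Phi+o(1))L_N^2$ to $o(L_N^2)$.*

The proof is in Appendix A.6.

## 5 How to Choose the Extrapolation Strength

**Choosing $\alpha$.** The optimum is $1/R$ for an independent guide and $1/(R-1)$ for a nested guide. In Theorems 1 and 3 with $c_\Phi>0$, SWIFT satisfies
$$\mathrm{FD}/\mathrm{FD}_{\rm base}\to(1-\alpha/\alpha^\star)^2.$$
This limit is below one exactly for $0<\alpha<2\alpha^\star$. He et al. observe a U-shaped curve of this kind.

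**Combining training and inference guidance.** After training with $\alpha\in[0,\alpha^\star]$, Eq. (5) vanishes at
$$\beta=\frac{1-\alpha/\alpha^\star}{R-1+\alpha/\alpha^\star},$$
which decreases in $\alpha$. This agrees qualitatively with their finding that SWIFT lowers the preferred guidance scale.

**The loss selects the wrong sign.** In Theorem 1, the loss-optimal autoguidance weight is $-1/(R+1)$, while the FD-optimal weight is $+1/(R-1)$. Backour et al. report this disagreement in sign for trained networks.

## 6 Conclusion

A weak guide remains useful after the main model has converged. It reveals a small systematic error that contributes almost nothing to the loss but dominates smooth statistics of the samples. Cancelling that error improves the scaling exponent of the Fréchet distance. Regression targets should therefore be judged by the bias they leave in the samples, as well as by their distance from the posterior mean.

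## Appendix A: Proofs

**Overview.** Appendices A.1 and A.2 relate score error to sample statistics and to the Fréchet distance. Appendices A.3–A.6 prove Theorems 1–4, and Appendix A.7 states the scope of the results.

Write $\|\cdot\|_{(j)}$ for the unweighted norm of $L^2(I;H^j(\mathbb T))$. Since $p_t$ is bounded above and below, $\|\cdot\|_{(0)}$ and $\|\cdot\|$ are equivalent. Constants may depend on all fixed parameters, but not on the model size or on $t\in I$.

### A.1 Response of the sampler

**Lemma A.1 (Sampler expansion).** *Let $\eta>0$, and let $e=f-s$ be bounded and measurable with $\int_I\|e_t\|_\infty^2dt\le A$. Put $w=q-p$. Then*
$$\mathcal E(\varphi)=\langle g_\varphi,e\rangle+\mathrm{Rem},\qquad \mathrm{Rem}=\iint w\,g_\varphi\cdot e\,dx\,dt.$$
*Moreover:*

1. *$|\mathrm{Rem}|\le C_A\|e\|\,\|e\|_{(-1)}$.*
2. *If $A$ is fixed and $e_N/\epsilon_N\rightharpoonup0$ weakly in $\mathcal H$, then $\mathrm{Rem}=o(\epsilon_N^2)$.*

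*Proof.* For bounded drift, Eq. (1) has a unique weak solution, and its densities solve the Fokker–Planck equation in $L^2(I;H^1)\cap C(I;L^2)$ (Bogachev et al., 2015). That equation is
$$-\partial_tq=\mathcal Aq,\qquad \mathcal Av:=\tfrac\eta2\Delta v-b\operatorname{div}((s+e)v).$$
Together with Eq. (4), it gives $\frac d{dt}\int u_tq_t=-\int q_t\,g_\varphi\cdot e_t$. Likewise, $\int u_tp_t$ is constant. Integrating over $I$ proves the identity.

Suppose $-\partial_tv=\mathcal Av+F$. Testing against $v$ gives
$$-\tfrac12\tfrac d{dt}\|v\|_{L^2}^2+\tfrac\eta2\|\nabla v\|_{L^2}^2\le b\|s_t+e_t\|_\infty\|v\|_{L^2}\|\nabla v\|_{L^2}+\|F\|_{H^{-1}}\|v\|_{H^1}.$$
Young's and Grönwall's inequalities yield
$$\sup_t\|v_t\|_{L^2}+\|v\|_{(1)}\le C_A\big(\|v_{t_1}\|_{L^2}+\|F\|_{(-1)}\big).\tag{A.1}$$
The difference $w$ solves
$$-\partial_tw=\mathcal Aw-b\operatorname{div}(pe),\qquad w_{t_1}=0.\tag{A.2}$$
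Hence $\sup_t\|w_t\|_{L^2}+\|w\|_{(1)}\le C_A\|e\|$. Duality between $H^1$ and $H^{-1}$ proves part 1.

Eq. (A.2) also gives $\|\partial_tw\|_{(-1)}\le C_A\|e\|$. By the Aubin–Lions lemma, a sequence bounded in $L^2(I;H^1)$ whose time derivatives are bounded in $L^2(I;H^{-1})$ is precompact in $L^2(I\times\mathbb T)$. This applies to $w_N/\epsilon_N$. The pairing of a precompact sequence with a weakly null one tends to zero, which proves part 2. ∎

### A.2 The Fréchet distance and its leading constant

Let $\mathbf E$ be the vector of errors of the statistics $\Phi_i$ and $\Phi_i\Phi_j$. Since $\Sigma_p\succ0$, the distance $\mathrm{FD}$ is a smooth nonnegative function of $\mathbf E$ near $0$, and it vanishes at $0$. Thus
$$\mathrm{FD}=\mathfrak q(\mathbf E)+O(|\mathbf E|^3)\tag{A.3}$$
for a quadratic form satisfying $\mathfrak q(\mathbf E)\ge\sum_i\mathcal E(\Phi_i)^2$.

Define $c_\Phi$ by evaluating $\mathfrak q$ at the corresponding values of $B$. Then $c_\Phi\ge\sum_iB(\Phi_i)^2$. Every claim about $\mathrm{FD}$ now follows from the corresponding claim about $\mathcal E$.

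In Theorems 1–3 we will find
$$B(\varphi)=\int_{t_0}^{t_1}\mathcal B_t(g_{\varphi,t},s_t)\,dt.\tag{A.4}$$
Here $\mathcal B_t$ is the integral of a bilinear differential expression with smooth coefficients, and $\mathcal B_t(s_t,s_t)>0$.

**Lemma A.2 (The baseline is biased).** *For $\eta\ge0$, the set of $t_1$ for which Eq. (A.4) vanishes for every $\varphi$ has no accumulation point.*

*Proof.* Integration by parts gives $\mathcal B_t(\nabla\psi,s_t)=\int\psi\,v_t\,dx$ for a smooth function $v_t$. Taking $\psi=\log p_t$ shows that $v_t\ne0$.

The solution $u$ does not depend on $t_1$. At an accumulation point $t^*$, the derivative of Eq. (A.4) in $t_1$ must vanish. Hence $\int u_{t^*}v_{t^*}=0$ for every $\varphi$. By duality, the exact-score Fokker–Planck solution started from $v_{t^*}$ at $t^*$ vanishes at $t_0$.

For $\eta=0$ this is impossible because the flow is invertible. For $\eta>0$ it contradicts backward uniqueness: a smooth solution of a heat equation with bounded lower-order coefficients that vanishes at its final time vanishes identically (Lions and Malgrange, 1960). ∎

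### A.3 Random-feature response and proof of Theorem 1

Write $Z=O_*(a_N)$ if, for every $k$, $(\mathbb E|Z|^k)^{1/k}\le C_ka_N$ for all large $N$, uniformly in $t$. Such bounds are preserved by products, sums and integration in $t$.

Fix $t$ and work with scalar functions in $L^2(p_t)$. Put $\langle f,g\rangle_\Lambda=\int f\Lambda g\,dx$. The feature covariance operator is $\mathcal Cf=\Lambda^{-1}(p_tf)$. Comparison with $\Lambda^{-1}$ by the min–max principle shows that its eigenvalues satisfy $\lambda_j\asymp j^{-\gamma}$.

**Lemma A.3 (Gram matrices).** *Let $G$ be the Gram matrix of $N$ i.i.d. centered Gaussian vectors with covariance eigenvalues $\lambda_j\asymp j^{-\gamma}$. Let $z\sim\mathcal N(0,I_N)$ be independent of $G$. Then*
$$\|G^{-1}\|=O_*(N^{\gamma-1}),\qquad z^\top G^{-1}z-\operatorname{tr}G^{-1}=O_*(N^{\gamma-1/2}).$$
*The reciprocals of $\operatorname{tr}G^{-1}$ and $z^\top G^{-1}z$ are $O_*(N^{-\gamma})$.*

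*Proof.* Write $G=\sum_j\lambda_jz_jz_j^\top$ with independent standard Gaussian vectors $z_j$. The inverse of the Wishart matrix $\sum_{j\le3N}z_jz_j^\top$ has norm $O_*(1/N)$ (Halko et al., 2011, Prop. 10.4). This proves the first bound. The second follows because a centered Gaussian quadratic form with matrix $D$ has $L^k$ norm at most $C_k\|D\|_F$.

The terms with $j\le N/4$ have total rank at most $N/4$. The remaining terms have trace $O_*(N^{2-\gamma})$, and at most $N/4$ eigenvalues of their sum exceed $4/N$ times this trace. Hence at least $N/2$ eigenvalues of $G$ are bounded by a single variable that is $O_*(N^{1-\gamma})$. This and the negative moments of the chi-squared law give the reciprocal bounds. ∎

From now on, $G$ is the Gram matrix of the features and $T=\operatorname{tr}G^{-1}$.

**Lemma A.4 (Implicit ridge).** *For a constant $c_{d,\nu}>0$ and $\kappa_t=c_{d,\nu}\big(\int p_t^{1/\gamma}dx\big)^\gamma$,*
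$$1/T=\kappa_tN^{-\gamma}+O_*(N^{-\gamma-1/d}).$$

*Proof.* Let $G_j=G-\lambda_jz_jz_j^\top$ and $\tau_j=z_j^\top G_j^{-1}z_j$. Lemma A.3 applies to $G_j$ uniformly in $j$. Since $G_j^{-1}-G^{-1}$ has rank one, $\tau_j-T=O_*(N^{\gamma-1/2})$. The Sherman–Morrison formula gives
$$N=\operatorname{tr}(G^{-1}G)=\sum_j\frac{\lambda_j\tau_j}{1+\lambda_j\tau_j}.$$
With $n(y)=\sum_j\lambda_jy/(1+\lambda_jy)$, splitting the next sum at $j=N$ gives
$$|N-n(T)|\le\sum_j|\tau_j-T|\min(\lambda_j,1/T)=O_*(\sqrt N).\tag{A.5}$$

We next estimate $n(y)=\operatorname{tr}\big[p_t(p_t+\Lambda/y)^{-1}\big]$ for $y\ge1$. For $\omega\in2\pi\mathbb Z^d$, put
$$\psi_\omega=e^{i\omega\cdot x},\qquad \Lambda_\omega=(1+|\omega|^2)^\nu,\qquad a_\omega(x)=(p_t(x)+\Lambda_\omega/y)^{-1}.$$
Derivatives of $a_\omega$ of positive order are $O((1+\Lambda_\omega/y)^{-2})$. Leibniz's rule therefore gives
$$\|(p_t+\Lambda/y)(a_\omega\psi_\omega)-\psi_\omega\|_{L^2}\le\frac{C(1+|\omega|)^{2\nu-1}}{y\,(1+\Lambda_\omega/y)^2}.$$
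These bounds sum to $O(y^{(d-1)/(2\nu)})$, and $(p_t+\Lambda/y)^{-1}$ is uniformly bounded on $L^2$. Taking the trace in the Fourier basis,
$$n(y)=\sum_\omega\int p_ta_\omega\,dx+O(y^{(d-1)/(2\nu)})=(\kappa_ty)^{1/\gamma}+O(1+y^{(d-1)/(2\nu)}).$$
The last step is summation by parts with the lattice count $\#\{\omega:\Lambda_\omega\le x\}=cx^{1/\gamma}+O(1+x^{(d-1)/(2\nu)})$. The final estimate holds trivially for $y<1$.

Since $T=O_*(N^\gamma)$ and $d\ge3$, Eq. (A.5) shows that $Z=(\kappa_tT)^{1/\gamma}/N$ equals $1+O_*(N^{-1/d})$. Also $1/Z=O_*(1)$ by Lemma A.3. The identity $1/T=\kappa_tN^{-\gamma}Z^{-\gamma}$ finishes the proof. ∎

**Lemma A.5 (Structure of the residual).** *Let $Q$ be the residual projection for the span of the features. Uniformly over $f,g$ in a bounded subset of $C^\infty(\mathbb T)$:*

1. *$\langle g,Qf\rangle_t=\kappa_t\langle g,f\rangle_\Lambda N^{-\gamma}+O_*(N^{-\gamma-1/d})$.*
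2. *$\langle\psi,Qf\rangle_t=O_*(N^{-(\gamma+1)/2})$, uniformly over deterministic $\psi$ with $\|\psi\|_t\le1$.*
3. *If a random $F$ in the span satisfies $\|F-f\|_t=O_*(N^{-\gamma/2})$, then $\|F\|_\infty+\|F\|_{H^\sigma}=O_*(1)$ for every $\sigma<\nu-d/2$.*

*Proof.* First let $\|f\|_\Lambda=1$. Put
$$v=\Lambda f/p_t,\qquad z_i=\langle v,\xi_i\rangle_t,\qquad \tilde\xi_i=\xi_i-z_if.$$
Since $\mathcal Cv=f$ and $\langle v,f\rangle_t=1$, the vector $z$ is standard Gaussian and independent of the $\tilde\xi_i$. Their covariance is $\mathcal C-f\otimes f$, whose eigenvalues interlace those of $\mathcal C$. Thus Lemma A.3 applies to their Gram matrix $\tilde G$.

The difference $G-\tilde G$ has rank at most two, and so does $G^{-1}-\tilde G^{-1}$. For $\tau=z^\top\tilde G^{-1}z$, it follows that
$$1/\tau=1/T+O_*(N^{-\gamma-1/2}).\tag{A.6}$$

Write $Xc=\sum c_i\xi_i$ and $\tilde Xc=\sum c_i\tilde\xi_i$. Let $c_0=\tilde G^{-1}z/\tau$, so that $z\cdot c_0=1$. The trial residual
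$$r_0=f-Xc_0=-\tilde Xc_0$$
has squared norm $1/\tau$. By homogeneity, this already proves $\|Qf\|_t=O_*(N^{-\gamma/2})\|f\|_\Lambda$ for every smooth $f$.

The vector $r_0$ is orthogonal to $U=\{Xc:z\cdot c=0\}$, because $Xc=\tilde Xc$ there and $c^\top\tilde Gc_0=0$. Write $Qf=f-Xc$ and set
$$\vartheta=1-z\cdot c=\langle v,Qf\rangle_t=\langle Qv,Qf\rangle_t.$$
Then $Qf-\vartheta f-(1-\vartheta)r_0\in U$. Projecting onto $U^\perp$ gives
$$Qf=\vartheta\,Q_Uf+(1-\vartheta)r_0.$$
Since $|\vartheta|\le\|Qv\|_t\|Qf\|_t$, we obtain $\|Qf-r_0\|_t=O_*(N^{-\gamma})\|v\|_\Lambda$. For general $f\ne0$ in the bounded set, rescaling yields
$$\big\|Qf-\|f\|_\Lambda r_0\big\|_t=O_*(N^{-\gamma}),\tag{A.7}$$
because $\Lambda f/p_t$ also stays in a bounded set.

As $\gamma>1$, Eqs. (A.6) and (A.7) give $\|Qf\|_t^2=\|f\|_\Lambda^2/T+O_*(N^{-\gamma-1/2})$. Lemma A.4 and polarization prove part 1.

Conditionally on $\tilde X$, the variable $\tau\langle\psi,r_0\rangle_t=-\langle\psi,\tilde X\tilde G^{-1}z\rangle_t$ is centered Gaussian with variance at most $\|\tilde G^{-1}\|$. Lemma A.3 and Eq. (A.7) prove part 2.

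For part 3, write $F=Xc$ and $c_1=\|f\|_\Lambda c_0$. Both
$$|c_0|^2\le\|\tilde G^{-1}\|/\tau\qquad\text{and}\qquad|c-c_1|^2\le\|G^{-1}\|\,\|F-Xc_1\|_t^2$$
are $O_*(1/N)$. In either norm of part 3, $\|F\|\le|c|\,(\sum_i\|\xi_i\|^2)^{1/2}$. The features are almost surely continuous and in $H^\sigma$, so these norms have all moments by Fernique's theorem. ∎

**Proof of Theorem 1.** Let $Q'$ be the guide's residual projection, and apply the lemmas to each coordinate. By Eq. (2),
$$e=-(1+\beta)Qs+\big((1+\beta)\alpha+\beta\big)Q's-(1+\beta)\alpha\,QQ's.\tag{A.8}$$
Condition on the main features and apply Lemma A.5(2) to the guide. For smooth $g$, this gives
$$\langle Qg,Q's\rangle_t=O_*(N^{-\gamma-1/2}).\tag{A.9}$$
Define $B$ by Eq. (A.4) with $\mathcal B_t=\kappa_t\langle\cdot,\cdot\rangle_\Lambda$. Since $M^{-\gamma}=RN^{-\gamma}(1+O(1/N))$, Lemma A.5(1) yields
$$\langle g,e_t\rangle_t=-m\,\mathcal B_t(g,s_t)N^{-\gamma}+O_*(N^{-\gamma-1/d}).\tag{A.10}$$
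The statements about the loss follow from Lemma A.5(1) and Eq. (A.9) with $g=s_t$.

It remains to bound the remainder. We have $\|e_t\|_t=O_*(N^{-\gamma/2})$. Apply Lemma A.5(2) to each term of Eq. (A.8), conditioning on $Q$ in the last. This gives
$$\langle\psi,e_t\rangle_t=O_*(N^{-(\gamma+1)/2})\|\psi\|_t\tag{A.11}$$
for deterministic $\psi$. Taking $\psi=\psi_\omega/p_t$ bounds each Fourier coefficient of $e_t$. Since $d\ge3$,
$$\|e_t\|_{H^{-1}}^2\le\sum_{|\omega|\le N^{1/d}}\frac{|\hat e_t(\omega)|^2}{1+|\omega|^2}+N^{-2/d}\|e_t\|_{L^2}^2=O_*(N^{-\gamma-2/d}).$$
The predictors are continuous in $(t,x)$, and Lemma A.5(3) gives $\int_I\|e_t\|_\infty^2dt=O_P(1)$. Lemma A.1(1) therefore shows that $\mathrm{Rem}=O_P(N^{-\gamma-1/d})$. Integrating Eq. (A.10) with $g=g_{\varphi,t}$ completes the proof. ∎

### A.4 Euler sampling and proof of Theorem 2

Abbreviate the subscript $t(k)$ to $k$. Let $S_k=\mathrm{id}+\frac\ell2s_k$ and $\hat S_k=S_k+\frac\ell2e_k$. Let $\bar p_k$ and $q_k$ be the laws after $k$ exact and learned steps, and put
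$$U_k=\varphi\circ S_{K-1}\circ\dots\circ S_k,\qquad U_K=\varphi,\qquad H_k=(\nabla U_{k+1})\circ S_k.$$
For large $K$, the $S_k$ are diffeomorphisms. Euler's method for a smooth vector field converges at rate $1/K$, together with its spatial derivatives. Hence, uniformly in $k$ and $K$,
$$\|U_k\|_{C^2}\le C,\qquad \bar p_k=p_k+O(1/K),\qquad H_k=\nabla u_k+O(1/K).\tag{A.12}$$

Now fix $K$. Since $d\ge3$ and $\nu\ge d+2$, we can choose $\sigma$ with
$$\max(\gamma,\,d/2+1)<\sigma<\nu-d/2.$$
Lemma A.5(3) gives $\|e_k\|_{H^\sigma}=O_P(1)$. Interpolation and Sobolev embedding then give
$$\|e_k\|_{C^1}=o_P(1),\qquad\|e_k\|_{H^1}=O_P\big(N^{-\frac\gamma2(1-1/\sigma)}\big)=o_P(N^{(1-\gamma)/2}).$$
With probability tending to one, the $\hat S_k$ are therefore diffeomorphisms. Compare the change-of-variables formulas
$$q_{k+1}\circ\hat S_k=\frac{q_k}{\det\nabla\hat S_k},\qquad\bar p_{k+1}\circ S_k=\frac{\bar p_k}{\det\nabla S_k}.$$
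Since $\bar p_{k+1}$ is Lipschitz, they give the pointwise bound
$$|(q_{k+1}-\bar p_{k+1})\circ\hat S_k|\le C\big(|q_k-\bar p_k|+|e_k|+|\nabla e_k|\big).$$
By induction, $\|q_k-\bar p_k\|_\infty=o_P(1)$ and $\|q_k-\bar p_k\|_{L^2}=o_P(N^{(1-\gamma)/2})$.

Telescoping and Taylor's theorem yield
$$\begin{aligned}\mathcal E(\varphi)&=\sum_k\int(U_{k+1}\circ\hat S_k-U_{k+1}\circ S_k)\,q_k\\&=\frac\ell2\sum_k\int\bar p_kH_k\cdot e_k+\frac\ell2\sum_k\int(q_k-\bar p_k)H_k\cdot e_k+O\Big(\ell^2\sum_k\int|e_k|^2q_k\Big).\end{aligned}$$
We treat the three terms in turn.

- Apply Eq. (A.10) with $g=\bar p_kH_k/p_k$. By Eq. (A.12) and a Riemann sum, the first term is $N^{-\gamma}(-mB(\varphi)+O(1/K)+o_P(1))$.
- The law $q_k$ is independent of the features at step $k$. Applying Eq. (A.11) conditionally shows that the second term is $o_P(N^{-\gamma})$.
- With probability tending to one, $q_k\le C$ and $\|e_k\|_{L^2}^2\le CN^{-\gamma}$ for all $k$, where $C$ does not depend on $K$. The second bound uses Eq. (A.8) and Lemma A.5(1). The third term is then at most $CN^{-\gamma}/K$.

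This proves the first claim. Since $\bar p_K\to p_{t_0}$, Eq. (A.3) holds uniformly for large $K$, and the second claim follows. ∎

### A.5 Grid response and proof of Theorem 3

Let $Q_h$ be the residual projection on the grid with vertices $h\mathbb Z^d$. The spaces are nested, so with $\alpha'=\alpha+\beta+\alpha\beta$,
$$e=-(1+\alpha')Q_hs+\alpha'Q_{ah}s,\qquad m=1-\alpha'(R-1).$$

**The linear term.** On a cube with center $c$, write $x=c+hy$ with $y\in Y=[-\frac12,\frac12]^d$. Let $\Pi_{c,h}$ be the residual of projection onto polynomials of degree less than $r$ in $L^2(Y,p_t(c+hy)\,dy)$. It depends smoothly on $(t,c,h)$, including for $h\le0$.

For smooth $f$, Taylor's theorem writes $f(c+hy)$ as a polynomial of degree less than $r$, plus $h^r$ times a smooth function of $(c,h,y)$. Hence
$$(Q_hf)(c+hy)=h^rE_f(c,h,y),\qquad E_f(c,0,y)=\sum_{|\mathbf j|=r}\partial^{\mathbf j}f(c)\chi_{\mathbf j}(y),\tag{A.13}$$
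where $E_f$ is smooth and $\chi_{\mathbf j}=\Pi_{c,0}(y^{\mathbf j}/\mathbf j!)$. The polynomials $\chi_{\mathbf j}$ do not depend on $c$. They are linearly independent, have mean zero, and satisfy $\chi_{\mathbf j}(-y)=(-1)^r\chi_{\mathbf j}(y)$.

The cube contributes $h^{d+2r}\mathcal J(c,h)$ to $\langle Q_hg,Q_hf\rangle_t$, where
$$\mathcal J(c,h)=\int_YE_g\cdot E_f\;p_t(c+hy)\,dy.$$
The substitution $y\mapsto-y$ shows that $\mathcal J$ is even in $h$, so $\mathcal J(c,h)=\mathcal J(c,0)+O(h^2)$. The midpoint rule now gives
$$\langle g,Q_hf\rangle_t=h^{2r}\mathcal B_t(g,f)+O(h^{2r+2}),\qquad\mathcal B_t(g,f)=\int\mathcal J(x,0)\,dx.\tag{A.14}$$

If $\mathcal B_t(s_t,s_t)$ were zero, all $r$-th derivatives of $s_t$ would vanish. Then $s_t$ would be a constant gradient on the torus, hence zero. So $\mathcal B_t(s_t,s_t)>0$.

Eq. (A.14) gives $\langle g_\varphi,e\rangle=-mB(\varphi)h^{2r}+O(h^{2r+2})$. With Eq. (3), it also shows that the loss ratio of SWIFT tends to $1+\alpha^2(R-1)$. At $\alpha=\alpha^\star$ this equals $1+\alpha^\star$.

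**The remainder.** Lemma A.1(1) alone would give $O(h^{2r+1})$. We gain one more power from parity.

Let $\bar\chi_{\mathbf j}$ be the periodic extension of $\chi_{\mathbf j}(y-\frac12\mathbf 1)$ from $[0,1)^d$, and put
$$\zeta_{\mathbf j}(y)=-(1+\alpha')\bar\chi_{\mathbf j}(y)+\alpha'a^r\bar\chi_{\mathbf j}(y/a).$$
This function is bounded and $a$-periodic. It has mean zero and parity $(-1)^r$. By Eq. (A.13), uniformly in $(t,x)$,
$$e=h^r\sum_{\mathbf j}\partial^{\mathbf j}s_t(x)\,\zeta_{\mathbf j}(x/h)+O(h^{r+1}).\tag{A.15}$$
For any smooth $c$ and any $a$-periodic, mean-zero $\zeta\in L^2_{\rm loc}$, the Poincaré inequality on each period cell gives
$$\|c(x)\zeta(x/h)\|_{H^{-1}}=O(h).\tag{A.16}$$
In particular, $\|e\|_{(-1)}=O(h^{r+1})$.

Let $\Theta_{\mathbf ji}\in H^1_{\rm loc}$ be the mean-zero periodic solution of $\Delta\Theta_{\mathbf ji}=\partial_i\zeta_{\mathbf j}$. It has parity $(-1)^{r+1}$. Writing $\mathbf e_i$ for the $i$-th coordinate vector, the field
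$$F_{\mathbf ji}=\nabla\Theta_{\mathbf ji}-\zeta_{\mathbf j}\mathbf e_i$$
has zero divergence and zero mean. Put $c_{\mathbf ji}=p_t\,\partial^{\mathbf j}(s_t)_i$ and define the corrector
$$\tilde w=\frac{2b}\eta h^{r+1}\sum_{\mathbf j,i}c_{\mathbf ji}(t,x)\,\Theta_{\mathbf ji}(x/h).$$
Both $\tilde w$ and $\partial_t\tilde w$ are $O(h^{r+1})$ in $L^2$, and
$$\tfrac\eta2\nabla\tilde w-bpe=bh^r\sum_{\mathbf j,i}c_{\mathbf ji}F_{\mathbf ji}(x/h)+O_{L^2}(h^{r+1}).$$
The divergence of the sum is $\sum\nabla c_{\mathbf ji}\cdot F_{\mathbf ji}(x/h)$, which is $O(h)$ in $H^{-1}$ by Eq. (A.16).

By Eq. (A.2), $v=w-\tilde w$ solves $-\partial_tv=\mathcal Av+F$ with
$$F=\partial_t\tilde w+\operatorname{div}\big(\tfrac\eta2\nabla\tilde w-bpe\big)-b\operatorname{div}\big((s+e)\tilde w\big).$$
Thus $\|F\|_{(-1)}$ and $\|v_{t_1}\|_{L^2}$ are $O(h^{r+1})$. Eq. (A.1) gives $\|v\|_{(1)}=O(h^{r+1})$, so the contribution of $v$ to $\mathrm{Rem}$ is at most
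$$C\|v\|_{(1)}\|e\|_{(-1)}=O(h^{2r+2}).$$

By Eq. (A.15), the contribution of $\tilde w$ is $O(h^{2r+2})$ plus finitely many terms of the form
$$h^{2r+1}\iint c(t,x)\,(\Theta_{\mathbf ji}\zeta_{\mathbf j'})(x/h)\,dx\,dt$$
with $c$ smooth. Each product $\Theta_{\mathbf ji}\zeta_{\mathbf j'}$ is odd, so it has mean zero. By Eq. (A.16), each integral is $O(h)$. Hence $\mathrm{Rem}=O(h^{2r+2})$. ∎

### A.6 Differentiating the scaling law and proof of Theorem 4

**Lemma A.6 (Near-optimal models have the same bias).** *Under Assumption 2, suppose $V_N\in\mathcal V_N$ and $\|Q_{V_N}s\|^2=(1+o(1))L_N$. Then*
$$\langle g_\varphi,Q_{V_N}s\rangle/L_N\to B(\varphi),\qquad Q_{V_N}s/\sqrt{L_N}\rightharpoonup0.$$

*Proof.* Write $Q=Q_{V_N}$ and $g=g_\varphi$. The same features are admissible for the target $s+\epsilon g$, so
$$\mathcal L_N(s+\epsilon g)\le\|Qs\|^2+2\epsilon\langle g,Qs\rangle+\epsilon^2\|Qg\|^2.$$
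By part (b), $\langle g,Qs\rangle/L_N=\langle Qg,Qs\rangle/L_N$ is bounded. Each of its limit points $x$ satisfies
$$C_\varphi(\epsilon)\le1+2\epsilon x+C\epsilon^2$$
for small $\epsilon$ of either sign. Since $C_\varphi(0)=1$, differentiability forces $2x=C_\varphi'(0)$.

For the second claim, $|\langle\psi,Qs\rangle|\le\|Q\psi\|\,\|Qs\|=o(\sqrt{L_N})$ for each $\psi\in\mathcal H$. ∎

**Proof of Theorem 4.** Put $\psi=s-f_{\rm weak}$. Lemma A.6, applied to the guide, gives $\langle g_\varphi,\psi\rangle=(B(\varphi)+o(1))L_M$ and $\psi/\sqrt{L_M}\rightharpoonup0$.

For the baseline and for part 1, $e=-(1+\beta)Q_{V_N}s+\beta\psi$. Lemma A.6 gives the stated value of $\langle g_\varphi,e\rangle$ and shows that $e/\sqrt{L_N}\rightharpoonup0$. Lemma A.1(2) then gives $\mathrm{Rem}=o(L_N)$.

For part 2, note that $\|\alpha\psi\|=|\theta|L_N/\sqrt{L_M}=o(\sqrt{L_N})$. Let $V$ be the subspace learned for the target $s+\alpha\psi$. Comparing it with the baseline's subspace gives
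$$\sqrt{L_N}\le\|Q_Vs\|\le\sqrt{L_N}+2\|\alpha\psi\|.$$
Thus Lemma A.6 applies to $V$. The error $e=-Q_Vs+\alpha P_V\psi$ satisfies $\|e\|^2=(1+o(1))L_N$ and $e/\sqrt{L_N}\rightharpoonup0$. Finally,
$$\langle g_\varphi,e\rangle=-\langle g_\varphi,Q_Vs\rangle+\alpha\langle g_\varphi,\psi\rangle-\langle Q_Vg_\varphi,\alpha\psi\rangle=-(1-\theta)B(\varphi)L_N+o(L_N),$$
where the last inner product is $o(L_N)$ by Assumption 2(b). Lemma A.1(2) completes the proof. ∎

### A.7 Scope of the analysis

The results are asymptotic in model size, at fixed dimension, stochasticity and terminal noise level. They assume a periodic domain, population training and exact initialization. They concern smooth statistics and Fréchet distances with smooth features, and we claim no gain in KL divergence or total variation.

The exponent gains require $\eta>0$. For deterministic sampling, Theorem 2 gives a factor of order $K^2$, requires independent features across steps, and excludes discretization error.

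Theorems 1–3 make no assumptions about the trained predictors. Theorem 4 is conditional on Assumption 2, which holds for the grid model but which we have not verified for deep networks. We ran no experiments, and the comparisons in Section 5 are qualitative.
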